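# How Many Trials Reveal the Interaction Order of a Low-Rank Recurrent Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built from different microscopic rules often produce similar activity. This work determines how much data is needed to tell such networks apart when they differ in interaction order. We study noisy, discrete-time tanh networks of $N$ neurons, with fixed rank, fixed trial length, and bounded, heterogeneous random loadings. On each trial an experimenter records $n$ neurons and stimulates $k$, and may adapt the design between trials. The competing models have the same neurons, any rank, and weights at most $N^{o(1)}$ times the mean-field scale.

We prove that separating a given nondegenerate $(q+2)$-body network from all $(q+1)$-body competitors takes

$$N^{o(1)}\max\left\{1,\ \frac1n\left(\frac{N^2}{n+k^2}\right)^{\lceil q/2\rceil}\right\}$$

trials, for every fixed $q\ge1$ and all $n\ge2\lceil q/2\rceil$. The case $q=1$ compares three-body networks with ordinary RNNs. Interaction orders come in pairs: the exponent changes only at every second order. The lower bound rests on a twin network of lower order with the same latent dimension. In particular, in this setting a large three-body network of rank $R$ is reproduced, neuron by neuron, by a pairwise network of rank at most $R$.

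## 1 Introduction

Recurrent neural networks (RNNs) are fitted to recordings in the hope that a model with the right activity also has the right mechanism. Most of these models are pairwise. Given the firing rates $r$, neuron $i$ receives the drive

$$W_i(r)=\sum_j W_{ij}r_j. \tag{1}$$

When the matrix has low rank, the dynamics reduce to a few latent variables [11], and the model can be inferred from trajectories [14].

Motivated by enzyme kinetics, Altshuler [1] introduced the three-body RNN (TBRNN). In its low-rank form the drive is

$$W_i(r)=\frac1{N^2}\sum_{\nu=1}^R l_i^{(\nu)}\,\langle\mathbf m^{(\nu)},r\rangle\,\langle\tilde{\mathbf m}^{(\nu)},r\rangle. \tag{2}$$

That proposal asks why networks with such different rules resemble each other. It also suggests a way to recognize a three-body system: fit both models and see whether the pairwise one needs a much higher rank. Behind both points lies one question. What must be measured to learn the order of the interactions?

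Earlier work gives qualitative reasons for caution. Heterogeneous tuning curves allow nonlinear functions to be decoded linearly [6], and pairwise networks of rank $R$ approximate any $R$-dimensional flow [3]. Higher-order ecological dynamics can sometimes be fitted by pairwise models [4], and interaction order can be lost when data have low-dimensional support [9]. Recent reviews identify the inference of higher-order mechanisms as an open problem [12, 15].

These observations do not settle the question for a noisy network. Noise and stimulation move the state off its low-dimensional manifold, and there (1) and (2) differ. We determine how much information this provides, up to a factor $N^{o(1)}$, for the model of Section 2. The result covers every order and every combination of recording and stimulation, apart from recordings of fewer than $2\lceil q/2\rceil$ neurons. We know of no earlier matching bounds for this problem.

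The closest mathematical work concerns propagation of chaos. Lacker [10] proved that $n$ out of $N$ mean-field particles are within relative entropy $O((n/N)^2)$ of independent particles. Arnese and Lacker [2] treat general non-pairwise interactions, and Hess-Childs and Rowan [7] obtain higher-order corrections for pairwise diffusions. Our law has Lacker's scale when $q\le2$ and $k=0$. The general case requires comparing two different interacting systems, whose difference can be much smaller than the distance of either from independence.

## 2 Methods

### 2.1 Network model

Fix $\phi=\tanh$, a leak $\lambda\in[0,1)$, a noise level $\sigma>0$ and a trial length $T\ge1$. Put $\sigma_1=\sigma\sqrt{1-\lambda^2}$. The state $x_t\in\mathbb R^N$ and the rates $r_t=\phi(x_t)$ follow

$$
\begin{aligned}
x_0&=b+Iu_0+v_0+\sigma\xi_0,\\
x_{t+1}&=\lambda x_t+(1-\lambda)b+W(r_t)+Iu_{t+1}+v_{t+1}+\sigma_1\xi_{t+1}.
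\end{aligned}\tag{3}
$$

Here $u_t\in[-1,1]^{N_{in}}$ is the task input, $b$ is the bias, $v_t$ is a stimulation current, and the $\xi_t$ are independent standard Gaussian vectors. With the drive (2), this is the Euler scheme for the noisy TBRNN of [1], with a bias added.

For a tuple $J=(j_1,\dots,j_s)$ write $r_J=r_{j_1}\cdots r_{j_s}$. Repeated indices are allowed.

**Definition 1.** *Let $\mathcal P_q(\Lambda)$ be the set of polynomials*

$$f(r)=\sum_{s=0}^qN^{-s}\sum_{J\in[N]^s}c_Jr_J,\qquad |c_J|\le\Lambda.$$

*Let $\mathcal N_q(\Lambda)$ be the set of networks (3) with $W_i\in\mathcal P_q(\Lambda)$ for all $i$.*

These are the $(q+1)$-body networks, since the receiving neuron counts as one body. Their rank is unrestricted. All networks that we compare share $I,b,\lambda,\sigma$ and differ only in $W$.

### 2.2 Low-rank teacher model

Fix $q\ge1$, and put

$$p=q+1,\qquad h=\lceil q/2\rceil,\qquad\text{so that}\quad 2h\le p\le2h+1.$$

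A *teacher* is a network with

$$W_i(r)=l_i\cdot F(r),\qquad l_i\in\mathbb R^R,\quad F_1,\dots,F_R\in\mathcal P_p(C_0),$$

where $R$ and $C_0$ are fixed. For $q=1$ this includes (2) whenever $\mathbf m^{(\nu)}$ and $\tilde{\mathbf m}^{(\nu)}$ have bounded entries.

Let $\Phi(x)=\mathbb E\,\phi(x+\sigma Z)$, with $Z$ standard normal. We use two assumptions.

**(H1) Heterogeneity.** The loadings $(l_i,I_i,b_i)$ are i.i.d. from a fixed, compactly supported law. This law dominates a positive multiple of Lebesgue measure on some cube centered at the origin.

A nondegenerate Gaussian mixture conditioned on a large box satisfies (H1). The coefficients of $F$ may depend on the loadings in any way.

**(H2) Nondegeneracy.** Let $W^{top}$ be the part of $W$ of degree $p$. For a fixed $c_*>0$ there are inputs $u,u'$ such that

$$\frac1N\sum_i|W_i^{top}(\delta)|\ge c_*,\qquad \delta_j=\Phi(I_j\cdot u'+b_j)-\Phi(I_j\cdot u+b_j).$$

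This says that some change of input engages the highest-order term. For example, take $R=1$, one input, and $F(r)=(\langle I,r\rangle/N)^p$. Since $\Phi$ is increasing, (H2) then holds with probability tending to one, with $u=0$ and $u'=1$.

### 2.3 Recording protocol

Before each trial the experimenter chooses:

- an input sequence $u_0,\dots,u_T$;
- a set $V$ of at most $k$ neurons, and currents $v_0,\dots,v_T$ supported on $V$, of any amplitude;
- a set $S$ of at most $n$ neurons, whose states $x_{i,0},\dots,x_{i,T}$ are observed exactly.

These choices may be random and may depend on earlier trials. The noise is fresh on each trial, and the network stays the same. The experimenter knows the loadings and the candidate teacher.

**Definition 2.** *$M^*(n,k,\Lambda)$ is the least number of trials for which some experiment and test accept the teacher with probability at least $2/3$ when it generates the data, and reject it with probability at least $2/3$ under every network in $\mathcal N_q(\Lambda)$.*

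Throughout,

$$\omega=N^{1/\log\log N}=N^{o(1)},$$

and $X\lesssim Y$ means $X\le\omega^CY$ for all large $N$. Constants $C$ may depend on the fixed parameters and on the order of a moment or derivative. They do not depend on $N$, $n$, $k$, the experiment, or the coefficients of $F$.

## 3 Results

### 3.1 The number of trials

Define

$$\mathcal M(n,k)=\max\left\{1,\ \frac1n\left(\frac{N^2}{n+k^2}\right)^h\right\}.$$

**Theorem 1.** *Assume (H1). There is a constant $C_1$ such that, for each fixed $C_2\ge C_1$, the following holds with probability tending to one over the loadings. For every teacher satisfying (H2), all $2h\le n\le N$ and all $0\le k\le N$,*

$$\mathcal M(n,k)\lesssim M^*(n,k,\omega^{C_2})\lesssim\mathcal M(n,k).$$

The first cases are as follows, up to factors $N^{o(1)}$.

| Bodies, teacher against competitor | Trials when $k=0$ | Trials when $k=0$, $n=N$ | Smallest $n=k$ needing $N^{o(1)}$ trials |
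|---|---|---|---|
| 3 against 2, or 4 against 3 | $N^2/n^2$ | $1$ | $N^{2/3}$ |
| 5 against 4, or 6 against 5 | $N^4/n^3$ | $N$ | $N^{4/5}$ |
| 7 against 6, or 8 against 7 | $N^6/n^4$ | $N^2$ | $N^{6/7}$ |

At every order, stimulation improves the exponent only when it reaches more than $\sqrt n$ neurons.

Theorem 1 follows from the next two theorems. A successful test forces a total variation distance of at least $1/3$, so Theorem 2(b) gives the lower bound. Theorem 3 gives the upper bound.

### 3.2 A twin of lower order

**Theorem 2.** *Assume (H1). There is a constant $C_1$ such that, with probability tending to one over the loadings, every teacher has a twin $W'\in\mathcal N_q(\omega^{C_1})$ of the form $W_i'=l_i\cdot G$ with the following properties.*

*(a) Under the same inputs and noise, and without stimulation,*

$$\mathbb E\max_{i,t}|x_{i,t}-x'_{i,t}|^2\lesssim N^{-h}.$$

*(b) For all $1\le n\le N$, $0\le k\le N$ and every experiment with $M$ trials, the laws $\mathbb P,\mathbb P'$ of the data satisfy*

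$$d_{TV}(\mathbb P,\mathbb P')^2\lesssim Mn\left(\frac{n+k^2}{N^2}\right)^h.$$

*If the teacher is (2), the twin is an ordinary RNN (1) of rank at most $R$.*

Part (a) shows that the rank comparison proposed in [1] fails in this regime. A pairwise student of the same rank attains a trajectory loss of $N^{-1+o(1)}$ per neuron on every input sequence. By Jensen's inequality, the trial-averaged responses agree to the same accuracy.

### 3.3 A matching test

**Theorem 3.** *Suppose that the loadings are bounded and the teacher satisfies (H2). For large $N$, all $1\le\Lambda\le\sqrt N$, all $2h\le n\le N$ and all $0\le k\le N$,*

$$M^*(n,k,\Lambda)\le C\Lambda^{2h+2}\mathcal M(n,k).$$

The pairing of orders has a simple origin. Restrict the drive to the line through two mean rate vectors. A polynomial of degree $2h-1$ can match the teacher's derivatives of orders $0,\dots,h-1$ at both ends. One extra degree does not suffice to match the $h$-th derivative at both ends too. So for $q=2h-1$ and for $q=2h$, the experiment has to measure a response of order $h$.

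Theorem 2 is proved in Appendices A and B, and Theorem 3 in Appendix C.

## 4 Work plan

Three extensions remain open.

1. **Finite sizes.** The theorems determine exponents as $N\to\infty$. The factor $\omega^C$ can be large, so they do not conflict with the rank difference reported in [1] for at most 120 neurons. We do not know whether the lower bound survives when the competitors have bounded $\Lambda$.
2. **Longer time scales.** The constants depend on $T$ and $R$. Continuous time, growing rank and a single long recording need further arguments.
3. **Other ensembles.** We do not treat unbounded loadings, a strong full-rank random component, or the protein kinetics of [1].

## A Low-rank networks have twins of lower order

We first reduce the dynamics to latent variables. We then show that a product of two mean rates can be read out linearly, and use these readouts to cancel the top-degree terms of the teacher.

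### A.1 Low-dimensional dynamics

Put $d=R+N_{in}$ and $a_i=(l_i,I_i)\in\mathbb R^d$. For any drive $W_i=l_i\cdot\tilde F$, equation (3) gives

$$x_{i,t}=a_i\cdot z_t+b_i+y_{i,t},\qquad z_t=(\kappa_t,\kappa^I_t),$$

where

$$
\begin{aligned}
\kappa_0&=0,&\kappa_{t+1}&=\lambda\kappa_t+\tilde F(r_t),\\
\kappa_0^I&=u_0,&\kappa^I_{t+1}&=\lambda\kappa^I_t+u_{t+1},\\
y_0&=v_0+\sigma\xi_0,\quad&y_{t+1}&=\lambda y_t+v_{t+1}+\sigma_1\xi_{t+1}.
\end{aligned}\tag{4}
$$

The paths $y_j$ are independent and do not depend on the drive. For $j\notin V$ they are centered Gaussian, with $\operatorname{Cov}(y_{j,t},y_{j,\tau})=\sigma^2\lambda^{|t-\tau|}$. Set

$$\rho=\frac{1+(p+1)C_0}{1-\lambda},\qquad K=[-\rho,\rho]^d.$$

Write $r_j(z,y)=\phi(a_j\cdot z+b_j+y_j)$ and $\bar r_j(z)=\Phi(a_j\cdot z+b_j)$. For $1\le\nu\le p$ define

$$\Phi_\nu(x)=\mathbb E\,\phi(x+\sigma Z)^\nu,\qquad e_{j,\nu}=r_j^\nu-\Phi_\nu(a_j\cdot z+b_j).$$

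Substituting $r_j^\nu=\Phi_\nu+e_{j,\nu}$ in each monomial expands any $f\in\mathcal P_p(\Lambda)$ as

$$f(r)=\sum_\alpha f_\alpha(z)e_\alpha,\qquad e_\alpha=\prod_{j\in\operatorname{supp}\alpha}e_{j,\alpha_j}. \tag{5}$$

Here $\alpha$ runs over multi-indices on $[N]$ of degree at most $p$, and $\#\alpha$ denotes the size of the support. This is a form of Hoeffding's decomposition [8]. Only $O(N^{s-\#\alpha})$ tuples of length $s$ contain $\operatorname{supp}\alpha$, so

$$|\partial^\gamma f_\alpha(z)|\le C\Lambda N^{-\#\alpha}\qquad\text{for all }z\in\mathbb R^d. \tag{6}$$

When $r=r(z,y)$ we write $e_{j,\nu}(z,y_j)$. This function and its $z$-derivatives are bounded, and they have mean zero for $y_j\sim N(0,\sigma^2)$.

**Lemma A.1.** *Let $y_j$, $j\in U$, be independent $N(0,\sigma^2)$ variables. Let $\alpha$ range over multi-indices supported in $U$ with $\#\alpha=s$. If the deterministic functions $f_\alpha$ and their gradients are bounded by $1$ on $K$, then for every fixed $m$,*

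$$\Big\|\sup_{z\in K}\Big|\sum_\alpha f_\alpha(z)e_\alpha(z,y)\Big|\Big\|_m\le C|U|^{s/2}.$$

*Proof.* We may take $m$ even and larger than $d$. Fix $z$ and expand the $m$-th power. A term has mean zero unless each of its neurons occurs at least twice, which leaves $O(|U|^{sm/2})$ bounded terms. The same count applies to each first derivative in $z$. Integrate over $K$ and use the Sobolev embedding $W^{1,m}(K)\subset C(K)$. □

### A.2 Linear readout of products

Partition $[N]$ into $p+h$ fixed groups whose sizes differ by at most one.

**Lemma A.2.** *Under (H1), the following holds with probability tending to one. For every group $\mathcal G$ and all $j,j'\in[N]$, there is a linear form $\ell(r)=N^{-1}\sum_{i\in\mathcal G}w_ir_i$ with $|w_i|\lesssim1$ and*

$$|\ell(\bar r(z))-\bar r_j(z)\bar r_{j'}(z)|\le N^{-h}\qquad\text{for all }z\in\mathbb C^d,\ |z|_\infty\le\rho+1.$$

*Proof.* Let the cube in (H1) have half-width $\eta$, and put $c_s(b)=\Phi^{(s)}(b)/\sqrt{s!}$.

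*Size of the Taylor coefficients.* Gaussian integration by parts gives $\Phi^{(s)}(b)=\sigma^{-s}\mathbb E[\phi(b+\sigma Z)He_s(Z)]$, where $He_s$ is the Hermite polynomial. Hence $|c_s|\le\sigma^{-s}$, and $\Phi$ is entire. We also claim that

$$\int_{-\eta}^\eta c_s(b)^2\,db\ge C^{-s-1}. \tag{7}$$

The Fourier representation of $\tanh$ gives

$$\Phi(x)=\int_0^\infty\frac{\sin(tx)\,e^{-\sigma^2t^2/2}}{\sinh(\pi t/2)}\,dt.$$

For odd $s$, the integrand of $\Phi^{(s)}(0)$ has constant sign. Restricting it to $[\sqrt s,\sqrt s+1]$ gives $|c_s(0)|\ge C^{-s}$. For even $s$, we have $c_s(0)=0$ and $|c_s'(0)|=\sqrt{s+1}\,|c_{s+1}(0)|\ge C^{-s-1}$.

The first two derivatives of $c_s$ are bounded by $C^{s+1}$. After enlarging $C$, in both cases $|c_s|\ge C^{-s-1}$ on a subinterval of $[-\eta,\eta]$ of length $C^{-s-1}$. This proves (7).

For $\gamma\in\mathbb N^d$, set $\psi_\gamma(a,b)=c_{|\gamma|}(b)a^\gamma$ and $A_\gamma=\sqrt{|\gamma|!}/\gamma!$. Then

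$$\Phi(a\cdot z+b)=\sum_\gamma A_\gamma\psi_\gamma(a,b)z^\gamma,\qquad \frac1{\sqrt{|\gamma|!}}\le A_\gamma\le\frac{d^{|\gamma|}}{\sqrt{|\gamma|!}},$$

and $|\psi_\gamma|\le C^{|\gamma|}$ on the support of the loadings. Multiplying two such series and using $s!\,s'!\ge2^{-s-s'}(s+s')!$ yields

$$\bar r_j(z)\bar r_{j'}(z)=\sum_\gamma A_\gamma t_\gamma z^\gamma,\qquad|t_\gamma|\le C^{|\gamma|}.$$

*Matching the coefficients.* Let $P=\lceil(2h+1)\log N/\log\log N\rceil$, so that $C^P\lesssim1$. Form the vectors $\psi=(\psi_\gamma)_{|\gamma|\le P}$ and $\mathbf t=(t_\gamma)_{|\gamma|\le P}$.

Expansion in Legendre polynomials shows that the squared coefficients of a polynomial of degree at most $P$ sum to at most $C^P$ times its squared $L^2$ norm on $[-\eta,\eta]^d$. Apply this in the variable $a$, and then apply (7) in $b$. By (H1), every vector $\vartheta$ satisfies

$$\mathbb E(\vartheta\cdot\psi)^2\ge C^{-P}\sum_\gamma\vartheta_\gamma^2\int_{-\eta}^\eta c_{|\gamma|}(b)^2\,db\ge (C')^{-P}|\vartheta|^2.$$

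Consider the matrix $\Sigma=N^{-1}\sum_{i\in\mathcal G}\psi(a_i,b_i)\psi(a_i,b_i)^T$. Its dimension is at most $(P+1)^d$, and the entries of $\psi\psi^T$ are bounded by $N^{o(1)}$. By Hoeffding's inequality, with probability tending to one all entries of $\Sigma$ are within $N^{-1/3}$ of their means, for every group. On this event, which does not depend on $j,j'$, we have $\|\Sigma^{-1}\|\le C^P$.

Take $w_i=\psi(a_i,b_i)^T\Sigma^{-1}\mathbf t$. Then $|w_i|\le C^P$, and the two power series agree through degree $P$. On the stated polydisc the remaining error is at most

$$\sum_{s>P}\frac{C^{P+s}}{\sqrt{s!}}=N^{-h-1/2+o(1)}.\qquad\square$$

For the rest of Appendices A and B, fix loadings for which Lemma A.2 holds.

### A.3 Construction of the twin

For $J\in[N]^p$, let $\operatorname{rep}(J)$ be $p$ minus the number of distinct indices of $J$, and put $h_J=\max\{h-\operatorname{rep}(J),0\}$.

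At least $p-2\operatorname{rep}(J)$ indices occur exactly once in $J$. Since $p\ge2h$, we can choose $h_J$ disjoint pairs $(j_\nu,j'_\nu)$ among them. Let $J^\circ$ be the rest of the tuple. Choose also $h_J$ different groups that contain no index of $J$. Let $\ell_\nu$ be the readout of $\bar r_{j_\nu}\bar r_{j'_\nu}$ from the $\nu$-th chosen group. Define

$$D_J(r)=r_{J^\circ}\prod_{\nu=1}^{h_J}\big(r_{j_\nu}r_{j'_\nu}-\ell_\nu(r)\big),\qquad D=N^{-p}\sum_{J\in[N]^p}c_JD_J,\qquad G=F-D, \tag{8}$$

where $c_J\in\mathbb R^R$ are the top-degree coefficients of $F$.

The terms of degree $p$ cancel in $G$. A term of $D$ that uses $s\ge1$ readouts has degree $p-s$ and a coefficient $\lesssim N^{-p-s}$. Each resulting tuple arises from $O(N^{2s})$ choices of $J$, so its total coefficient is $\lesssim N^{-(p-s)}$. Thus the components of $G$ lie in $\mathcal P_q(\omega^C)$, and those of $D$ lie in $\mathcal P_p(\omega^C)$.

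The twin is $W'_i=l_i\cdot G$. For the teacher (2), $G$ is linear, so the twin has a connectivity matrix of rank at most $R$.

**Lemma A.3.** *For $z\in K$ and $|\gamma|\le p+1$, the coefficients of $D$ in (5) satisfy*

$$|\partial^\gamma D_\alpha(z)|\lesssim N^{-\max\{\#\alpha,h\}}.$$

*Proof.* By (6), it suffices to prove the bound $N^{-h}$. The factors of $D_J$ involve disjoint sets of neurons, so each coefficient of $D_J$ is a product of coefficients of its factors.

In the $\nu$-th bracket, the constant coefficient is $\bar r_{j_\nu}\bar r_{j'_\nu}-\ell_\nu(\bar r)$. By Lemma A.2 and Cauchy's estimate, it and its derivatives are $O(N^{-h})$ on $K$. The coefficients involving $j_\nu$ or $j'_\nu$ are $O(1)$, and those involving a readout neuron are $\lesssim1/N$. The same bounds hold for their derivatives.

The tuples $J$ for which $\operatorname{supp}\alpha$ misses some bracket therefore contribute $\lesssim N^{-h}$ in total.

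Every other tuple has $\#\alpha\ge h-\operatorname{rep}(J)$. Suppose that exactly $s$ elements of $\operatorname{supp}\alpha$ occur in $J$. Then $|\partial^\gamma(D_J)_\alpha|\lesssim N^{-(\#\alpha-s)}$. For each value of $\operatorname{rep}(J)$ there are $O(N^{p-\operatorname{rep}(J)-s})$ such tuples. After division by $N^p$, they contribute $\lesssim N^{-\operatorname{rep}(J)-\#\alpha}\le N^{-h}$. □

We connect the twin to the teacher by the drives $l_i\cdot F_\theta$, where $F_\theta=G+\theta D$ and $0\le\theta\le1$.

**Lemma A.4.** *There is a constant $C_3$ such that, if $k\le N\omega^{-C_3}$, the probability that some $z_t$ leaves $K$ decays faster than any power of $N$. This holds uniformly in $\theta$ and in the design of the trial.*

*Proof.* Without stimulation, Lemmas A.1 and A.3 give, for every fixed $m$,

$$\Big\|\sup_{z\in K}|D(r(z,y_t))|\Big\|_m\lesssim\sum_{s=0}^pN^{s/2-\max\{s,h\}}\lesssim N^{-h/2}. \tag{9}$$

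At fixed $z$, stimulation changes at most $k$ rates. It therefore changes $D$ by $\lesssim k/N$, which is at most $1/2$ for a suitable $C_3$. By Markov's inequality, the supremum is at most $1$ for all $t$, outside an event of the stated probability.

Whenever this bound holds and $z_t\in K$, we have $|F_\theta(r_t)|_\infty\le(p+1)C_0+1$. Then (4) gives $z_{t+1}\in K$, and induction finishes the proof. □

*Proof of Theorem 2(a).* With primes denoting the twin,

$$\kappa_{t+1}-\kappa'_{t+1}=\lambda(\kappa_t-\kappa'_t)+F(r_t)-F(r'_t)+D(r'_t).$$

We have $|F(r_t)-F(r'_t)|\le C|\kappa_t-\kappa'_t|$. Also $\|D(r'_t)\|_2\lesssim N^{-h/2}$, by (9), Lemma A.4 and the global bound $|D|\lesssim1$. Iterate over the $T$ steps and use $x_{i,t}-x'_{i,t}=l_i\cdot(\kappa_t-\kappa'_t)$. □

## B The twin is hard to detect

Put

$$\varepsilon=\frac{\sqrt n+k}{N},\qquad\text{so that}\quad \frac1N\le\varepsilon\le2.$$

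If $k>N\omega^{-C_3}$, Theorem 2(b) follows from $d_{TV}\le1$. We therefore assume $k\le N\omega^{-C_3}$.

We will show that one trial carries Fisher information $\lesssim n\varepsilon^{2h}$ about $\theta$. The estimate (9) is too weak for this, because most of the fluctuation of $D$ comes from unrecorded neurons. We remove that part by integrating by parts once for each unrecorded, unstimulated neuron in a term.

### B.1 The score of one trial

Fix a design and $\theta$. All norms below refer to the law with parameter $\theta$. Let

$$X=(x_{i,t})_{i\in S,\,t\le T},\qquad Y=(y_{j,t})_{j\notin S,\,t\le T},\qquad H=[N]\setminus(S\cup V).$$

We use $(X,Y)$ as coordinates. Thus $z_t$ and $f_t=F_\theta(r_t)$ are computed from (4), with $r_{i,t}=\phi(X_{i,t})$ for $i\in S$ and $r_{j,t}=r_j(z_t,Y_t)$ for $j\notin S$.

Let $L_S$ be the matrix with rows $l_i$, $i\in S$. The conditional density of $X$ given $Y$ is

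$$\mathcal L=\mathcal L_0(X_0)\exp\Big(-\frac12\sum_{t=1}^T|\zeta_t|^2\Big),$$

where $\mathcal L_0$ depends on neither $\theta$ nor $Y$, and

$$\sigma_1\zeta_{t+1}=X_{t+1}-\lambda X_t-\big((1-\lambda)b+Iu_{t+1}+v_{t+1}\big)_S-L_Sf_t.$$

Under the law with parameter $\theta$, each $\zeta_t$ is standard Gaussian. Hence $\chi_t=L_S^T\zeta_t$ satisfies $\|\chi_t\|_m\le C\sqrt n$.

Let $\mathcal J_t$ be the derivative of $f_t$ with respect to $\kappa_t$, at fixed $X_t,Y_t$. Then

$$\partial_\theta f_t=D(r_t)+\mathcal J_t\,\partial_\theta\kappa_t,\qquad \partial_\theta\kappa_{t+1}=\lambda\,\partial_\theta\kappa_t+\partial_\theta f_t.$$

It follows that $\partial_\theta f_t=\sum_{\tau\le t}\Gamma_{t,\tau}D(r_\tau)$, where each $\Gamma_{t,\tau}$ is a fixed polynomial in the matrices $\mathcal J$. Therefore

$$\partial_\theta\log\mathcal L=\sum_{\tau<T}\Psi_\tau\cdot D(r_\tau),\qquad \Psi_\tau=\sigma_1^{-1}\sum_{\tau\le t<T}\Gamma_{t,\tau}^T\chi_{t+1}. \tag{10}$$

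The law of $Y$ does not depend on $\theta$, so the score of the recording is the conditional expectation of (10) given $X$. It has mean zero, because $\zeta_{t+1}$ is independent of $Y$ and of $X_0,\dots,X_t$.

Fix $\tau<T$. For $j\in H$ and $B\subset H$ define, at fixed $X$,

$$\nabla_j=\sum_t\lambda^{|t-\tau|}\frac{\partial}{\partial Y_{j,t}},\qquad\nabla_B=\prod_{j\in B}\nabla_j.$$

Then $\nabla_jY_{j,\tau}=1$. Gaussian integration by parts in $Y$ reads

$$\mathbb E_Y[Y_{j,\tau}U]=\sigma^2\,\mathbb E_Y[\nabla_jU]. \tag{11}$$

The next lemma uses the fact that each distinct neuron in a mixed derivative costs a factor $1/N$. The same principle underlies the mean-field estimates in [5].

**Lemma B.1.** *For $B\subset H$ with $|B|\le p$, and every fixed $m$,*

$$|\nabla_Bz_t|\lesssim N^{-|B|},\qquad\|\nabla_B\Psi_\tau\|_m\lesssim\sqrt n\,\varepsilon^{|B|},\qquad\|\mathcal L^{-1}\nabla_B\mathcal L\|_m\lesssim\varepsilon^{|B|}.$$

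*Proof.* Regard $F_\theta(r)$ as a function of $(z,Y_t)$. Differentiate it a bounded number of times in $z$, and once in each $Y_{j,t}$ with $j\in B$. Only tuples containing $B$ survive, so the result is $\lesssim N^{-|B|}$ everywhere. The chain rule and induction on $t$ now give

$$|\nabla_Bz_t|+|\nabla_Bf_t|+|\nabla_B\Gamma_{t,\tau}|\lesssim N^{-|B|}.$$

For nonempty $B$,

$$|\nabla_B\chi_{t+1}|=\sigma_1^{-1}|L_S^TL_S\nabla_Bf_t|\lesssim nN^{-|B|}\le\sqrt n\,\varepsilon^{|B|}.$$

Together with $\|\chi_t\|_m\le C\sqrt n$ and the product rule, this bounds $\nabla_B\Psi_\tau$.

Finally, $\nabla_j\log\mathcal L=\sigma_1^{-1}\sum_t\chi_{t+1}\cdot\nabla_jf_t$. The same bounds give $\|\nabla_B\log\mathcal L\|_m\lesssim\varepsilon^{|B|}$ for nonempty $B$. The ratio $\mathcal L^{-1}\nabla_B\mathcal L$ is a sum, over partitions of $B$, of products of such derivatives. Hölder's inequality completes the proof. □

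### B.2 Recorded and stimulated neurons

Group the expansion (5) of $D(r_\tau)$ by the restriction $\beta$ of $\alpha$ to $H$:

$$D(r_\tau)=\sum_{\operatorname{supp}\beta\subset H}Q_\beta(z_\tau)\,e_\beta(z_\tau,Y_\tau),\qquad Q_\beta(z)=\sum_{\alpha|_H=\beta}D_\alpha(z)\prod_{j\in\operatorname{supp}\alpha\setminus H}e_{j,\alpha_j}. \tag{12}$$

In $Q_\beta(z)$, the factor of a neuron $j\in S$ is $\phi(X_{j,\tau})^{\alpha_j}-\Phi_{\alpha_j}(a_j\cdot z+b_j)$, with $X$ held fixed. The factor of a neuron $j\in V\setminus S$ is $e_{j,\alpha_j}(z,Y_{j,\tau})$. In particular, $Q_\beta(z_\tau)$ depends on the noise in $H$ only through $z_\tau$.

**Lemma B.2.** *For $|\gamma|\le p$ and every fixed $m$,*

$$\|(\partial^\gamma Q_\beta)(z_\tau)\|_m\lesssim n^{|\gamma|/2}\,N^{-\#\beta}\,\varepsilon^{(h-\#\beta)_+}.$$

*Proof.* By (6), $|\partial^\gamma Q_\beta|\lesssim1$ everywhere. Lemma A.4 therefore lets us restrict to the event $z_\tau\in K$.

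Expand the derivative by the product rule. In each term, divide the neurons of $\operatorname{supp}\alpha\setminus H$ into three classes:

1. $s_1$ neurons in $V$;
2. $s_2\le|\gamma|$ neurons in $S\setminus V$ whose factor is differentiated;
3. $s_3$ neurons in $S\setminus V$ whose factor is not differentiated.

Put $s=s_1+s_2+s_3$. Fix the neurons, exponents and derivatives in the first two classes. There are $O(k^{s_1}n^{s_2})$ choices, and the corresponding factors are bounded.

At $z=z_\tau$, a factor of the third class equals $e_{j,\alpha_j}(z_\tau,y_{j,\tau})$. The variables $y_{j,\tau}$, $j\in S\setminus V$, are independent $N(0,\sigma^2)$. Bound the sum over the third class by its supremum over $z\in K$. By Lemmas A.1 and A.3, its $L^m$ norm is $\lesssim n^{s_3/2}N^{-\max\{h,\#\beta+s\}}$.

Since $k^{s_1}n^{s_2+s_3/2}\le n^{|\gamma|/2}(N\varepsilon)^s$, the total for given $s_1,s_2,s_3$ is

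$$\lesssim n^{|\gamma|/2}N^{-\#\beta}\,\varepsilon^s\,N^{-(h-\#\beta-s)_+}.$$

The claim follows from $1/N\le\varepsilon\le2$. □

### B.3 The information bound

**Theorem B.3.** *If $k\le N\omega^{-C_3}$, the Fisher information about $\theta$ in one trial is $\lesssim n\varepsilon^{2h}$, uniformly in $\theta\in[0,1]$ and in the design.*

*Proof.* Fix $\tau$ and a term $\beta$ of (12), and let $B=\operatorname{supp}\beta$. For $j\in B$, take the solution of Stein's equation [13],

$$g_j(z,w)=\exp\Big(\frac{w^2}{2\sigma^2}\Big)\int_w^\infty e_{j,\beta_j}(z,y)\exp\Big(-\frac{y^2}{2\sigma^2}\Big)dy.$$

It satisfies

$$e_{j,\beta_j}(z,w)=\frac w{\sigma^2}\,g_j(z,w)-\partial_wg_j(z,w). \tag{13}$$

The function $g_j$ and its $z$-derivatives are bounded. For $w\ge0$ this is the Gaussian tail estimate. For $w<0$, centering lets us replace $\int_w^\infty$ by $-\int_{-\infty}^w$.

Treat $w=(w_j)_{j\in B}$ as separate variables, and put

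$$\Xi(Y,w)=\mathcal L\;\Psi_\tau\cdot Q_\beta(z_\tau)\prod_{j\in B}g_j(z_\tau,w_j).$$

For a function $U(Y,w)$ evaluated at $w=Y_{B,\tau}$, equation (11) gives

$$\mathbb E_Y\big[(w_j/\sigma^2-\partial_{w_j})U\big]=\mathbb E_Y[\nabla_jU],$$

where $\nabla_j$ does not act on $w$. For fixed $X$, all functions involved are smooth with polynomially bounded derivatives, so the identity applies. Use it once for each $j\in B$, together with (13), and divide by the marginal density $\mathbb E_Y\mathcal L$. This gives

$$\mathbb E\big[\Psi_\tau\cdot Q_\beta\,e_\beta\mid X\big]=\mathbb E\big[\mathcal L^{-1}(\nabla_B\Xi)(Y,Y_{B,\tau})\mid X\big]. \tag{14}$$

The product rule splits $B$ into four sets $B_1,\dots,B_4$. In every fixed $L^m$, Lemmas B.1 and B.2 and the chain rule bound the four factors as follows:

$$
\begin{aligned}
\|\mathcal L^{-1}\nabla_{B_1}\mathcal L\|_m&\lesssim\varepsilon^{|B_1|},\\
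\|\nabla_{B_2}\Psi_\tau\|_m&\lesssim\sqrt n\,\varepsilon^{|B_2|},\\
\|\nabla_{B_3}Q_\beta(z_\tau)\|_m&\lesssim(\sqrt n/N)^{|B_3|}\,N^{-\#\beta}\varepsilon^{(h-\#\beta)_+},\\
\Big\|\nabla_{B_4}\prod_jg_j\Big\|_m&\lesssim N^{-|B_4|}.
\end{aligned}
$$

Every derivative thus gains a factor $\varepsilon$. By the inequalities of Jensen and Hölder, (14) has $L^2$ norm

$$\lesssim\sqrt n\,N^{-\#\beta}\varepsilon^{\max\{h,\#\beta\}}\lesssim\sqrt n\,N^{-\#\beta}\varepsilon^h.$$

There are $O(N^s)$ multi-indices with $\#\beta=s$. Summing over $\beta$ and $\tau$ in (10), the score of the recording has $L^2$ norm $\lesssim\sqrt n\,\varepsilon^h$. □

*Proof of Theorem 2(b).* Condition on the experimenter's own randomness. The density of the data is the product of the one-trial densities at the chosen designs. Its score $\mathcal S_\theta$ is therefore a sum of $M$ martingale differences, and Theorem B.3 gives $\mathbb E_\theta\mathcal S_\theta^2\lesssim Mn\varepsilon^{2h}$. Hence

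$$d_{TV}(\mathbb P,\mathbb P')\le\frac12\int_0^1\mathbb E_\theta|\mathcal S_\theta|\,d\theta\lesssim\sqrt{Mn}\,\varepsilon^h.$$

Finally, $\varepsilon^2\le2(n+k^2)/N^2$. □

## C A test that attains the bound

The test uses only the step from time $0$ to time $1$, with $u_1=0$ and $v_1=0$. Take $u,u',\delta$ from (H2), and let $\varsigma_i$ be the sign of the teacher's $W_i^{top}(\delta)$. From now on $W$ denotes the unknown true drive. Under both hypotheses its components lie in $\mathcal P_p(C\Lambda)$.

### C.1 Reduction to one polynomial

Let $\pi_j$ and $\pi'_j$ be the laws of $x_{j,0}$ under the inputs $u$ and $u'$, without stimulation. For $B\subset[N]$ define

$$w_{i,B}=\varsigma_i\int W_i(\phi(x))\prod_{j\in B}(\pi'_j-\pi_j)(dx_j)\prod_{j\notin B}\pi_j(dx_j).$$

Only monomials containing all of $B$ contribute. Thus

$$|w_{i,B}|\le C\Lambda N^{-|B|}, \tag{15}$$

and $w_{i,B}=0$ when $|B|$ exceeds the degree of $W$. Put

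$$g_s=\frac1N\sum_i\sum_{|B|=s}w_{i,B},\qquad g(\theta)=\sum_{s=0}^pg_s\theta^s.$$

Then $g(\theta)$ is the mean of $N^{-1}\sum_i\varsigma_iW_i$ under the product law $\prod_j((1-\theta)\pi_j+\theta\pi'_j)$.

**Lemma C.1.** *We have $g_p=0$ for every network in $\mathcal N_q(\Lambda)$, and $g_p\ge c_*-O(1/N)$ for the teacher. Moreover, $g_p$ is a fixed linear combination of $g^{(s)}(0)$ and $g^{(s)}(1)$ for $0\le s\le h$.*

*Proof.* The first claim holds because $p>q$. For the teacher, $g_p$ equals $N^{-1}\sum_i\varsigma_iW_i^{top}(\delta)$ with the tuples having repeated indices removed. Those tuples contribute $O(1/N)$. The last claim is two-point Hermite interpolation, since $\deg g\le2h+1$. □

### C.2 Estimating its derivatives

**Lemma C.2.** *Fix $\eta>0$ and $0\le s\le h$. A bounded number of trials yields an estimator of $g_s$ with bias at most $\eta$ and second moment at most $C\Lambda^{2h+2}\mathcal M(n,k)$.*

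*Proof.* Put $n'=\lfloor n/2\rfloor\ge h$. Record a uniformly random set $O$ of $n'$ neurons and form

$$Z=\frac1{n'}\sum_{i\in O}\varsigma_i\big(x_{i,1}-\lambda x_{i,0}-(1-\lambda)b_i\big).$$

This is the average of $\varsigma_iW_i(r_0)$ over $O$, plus independent Gaussian noise of variance at most $\sigma_1^2/n'$. Given the design, the initial rates are independent, and changing one of them changes the average by at most $C\Lambda/N$. The bounded differences inequality gives, conditionally on the design,

$$|\mathbb EZ|\le C\Lambda,\qquad\|Z-\mathbb EZ\|_4\le C\Lambda/\sqrt n. \tag{16}$$

For $s=0$, use $Z$ under the input $u$. Now let $s\ge1$.

*Without stimulation.* Run two trials with input $u$ and the same set $O$, obtaining $Z$ and $Z'$. In the first trial also record an independent uniformly random set $U$ of $n'$ neurons. Set

$$\psi_j=\frac{d\pi'_j}{d\pi_j}(x_{j,0})-1,\qquad \hat g_s=\frac{\binom Ns}{\binom{n'}s}\,(Z-Z')\sum_{B\subset U,\,|B|=s}\ \prod_{j\in B}\psi_j.$$

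The $\psi_j$ are independent and centered, with bounded fourth moments. Given the two sets, $\mathbb E[(Z-Z')\prod_{j\in B}\psi_j]$ is the average of $w_{i,B}$ over $O$. So $\hat g_s$ is unbiased.

The counting argument of Lemma A.1 bounds the $L^4$ norm of the sum over $B$ by $Cn^{s/2}$. With (16), this gives

$$\mathbb E\hat g_s^2\le C\Big(\frac Nn\Big)^{2s}\frac{\Lambda^2}n\,n^s\le\frac{C\Lambda^2}n\Big(\frac{N^2}n\Big)^h.$$

This is the required bound when $k^2\le n$ or $k<h$.

*With stimulation.* Suppose that $k\ge h$ and $k^2>n$. Let $k'=\lfloor\min\{k/h,\,cN/\Lambda\}\rfloor$, where $c$ is a small constant. Then $k'\ge1$ for large $N$.

Independently of $O$, draw disjoint uniformly random blocks $V_1,\dots,V_s$ of size $k'$. For each $E\subset[s]$, run a trial with input $u$ and with $v_{j,0}=I_j\cdot(u'-u)$ for $j\in\bigcup_{\nu\in E}V_\nu$. This replaces $\pi_j$ by $\pi'_j$ on those neurons. Let $Z_E$ be the resulting statistic, and set

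$$\hat g_s=\frac{\binom Ns}{(k')^s}\sum_{E\subset[s]}(-1)^{s-|E|}Z_E.$$

Condition on the design. By inclusion-exclusion, the mean of the alternating sum is the sum of the $O$-averages of $w_{i,B}$ over those $B\subset\bigcup_\nu V_\nu$ that meet every block.

A given set of size $s$ has this property with probability $(k')^s/\binom Ns$. These sets therefore contribute exactly $g_s$ to $\mathbb E\hat g_s$. By (15), the larger sets contribute at most $C\Lambda k'/N\le Cc$, which is at most $\eta$ for small $c$.

By (15), the conditional mean of $\hat g_s$ is at most $C\Lambda$ in absolute value. By (16), its conditional variance is at most $C\Lambda^2n^{-1}(N/k')^{2s}$. Since $N/k'\le C\Lambda N/k$, the second moment has the required bound. □

*Proof of Theorem 3.* Exchanging $u$ and $u'$, while keeping the signs $\varsigma_i$, replaces $g(\theta)$ by $g(1-\theta)$. So Lemma C.2 estimates the derivatives of $g$ through order $h$ at both endpoints.

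Choose $\eta$ small and average $C\Lambda^{2h+2}\mathcal M(n,k)$ independent copies of each estimator. By Chebyshev's inequality and Lemma C.1, this estimates $g_p$ to within $c_*/4$ with probability at least $2/3$, under either hypothesis. Accept the teacher if the estimate exceeds $c_*/2$. □
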